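\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newenvironment{result}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape\ignorespaces}{\par\medskip}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Direct Steady State Analysis of Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Huang's theorem that an episodic learning process has a unique steady state under every policy, and converges to it when the episode lengths are co-prime, as they always are after a one-step perturbation. We keep the original generality: countably many states, any number of terminal states, and only a finite mean for the episode length. Existence and uniqueness take a few lines each. Convergence comes from a single variance identity, read along the transitions of an episode. The proof needs no recurrence theory, coupling or renewal theorem, and it quotes no result about Markov chains.
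\end{abstract}

\section{Introduction}

An agent that learns an episodic task is reset whenever an episode ends, so its training data form one infinite stream. Two questions arise for any fixed policy: does the stream have a unique \emph{steady state}, and does the state at a single late time step approximately follow it? The main theorem of Huang~\cite{huang} answers both. The steady state exists and is unique (Theorem~1 there). The marginal distributions converge to it if two episodes have co-prime lengths (Lemma~2.1), and hence in every $\epsilon$-perturbed model (Theorem~2).

The original proof checks that the process is irreducible, positive recurrent and aperiodic, and then quotes the existence and convergence theorems for countable Markov chains~\cite{serfozo}. Much of the work is inside those two theorems. The classical cycle formula shortens the existence part. For convergence, the standard routes still need either a coupling of two copies of the chain or the renewal theorem.

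In this paper, we prove the whole statement from the definitions. Let $f_t(s)$ be the probability of being at a fixed target state $t$ steps after $s$. Under the steady state, the mean square of $f_t$ decreases with $t$, and each decrease equals a mean squared one-step prediction error. These errors must therefore vanish. Adding them along an episode of length $k$ shows that a time shift by $k$ eventually makes no difference. With co-prime lengths the same is true of every shift, and convergence follows (Section~4). The only limit theorem we need is dominated convergence for series.

The proof also gives the steady state explicitly. Huang's results on the effect of perturbation and on performance measures can then be read off (Section~5). Several ingredients are classical; we credit them and compare with the known proofs in Section~6.

\section{Preliminaries}

\textbf{Markov chain}. Let $M$ be a transition matrix on a countable set $\St$. Distributions are row vectors, and $\rho$ is \emph{stationary} if $\rho M=\rho$. We call $s\to s'$ an \emph{edge} if $M(s,s')>0$. A \emph{path} is a finite sequence of consecutive edges, possibly of length zero. We will use the following observation twice:
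\begin{equation}\label{closed}
\text{if } m\ge 0 \text{ and } mM=m, \text{ then no edge leaves the support of } m .
\end{equation}
It holds because $m(s')\ge m(s)M(s,s')$.

As in~\cite{huang}, a chain is \emph{ergodic} if it is irreducible (any state has a path to any other), aperiodic (the possible return times to a state have gcd~$1$), and positive recurrent (the first return time $T_s$ of each state $s$ has finite mean). These properties will appear only as conclusions.

\medskip\noindent
\textbf{Markov Decision Process (MDP)}. An MDP $\M=(\St,\Ac,R,P,\rho_0)$ consists of countable sets of states and actions, a bounded reward $R(s)$, transition probabilities $P(s'|s,a)$, and an initial distribution. A policy $\pi$ induces the chain $M_\pi(s,s')=\sum_a\pi(s,a)P(s'|s,a)$. Its rollout $s_0,s_1,\dots$ has marginal distributions $\rho^{(t)}_\pi=\rho_0M_\pi^t$.

\section{Modeling repeated episodes with MDP}

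We restate the two definitions of~\cite{huang}.

\begin{result}{Definition 1}
An MDP is an \textbf{episodic learning process} if the following hold.
\begin{enumerate}
\item (Homogeneity.) There is a distribution $\nu$ such that $\rho_0$ is supported on the set of \textbf{terminal states} $\St_\perp=\{s: P(\cdot|s,a)=\nu \text{ for all } a\}$.
\item (Finiteness.) The \textbf{episode length} $T=\inf\{t\ge1:s_t\in\St_\perp\}$ satisfies $\E_\pi[T]<\infty$ for every policy $\pi$. In particular, $T$ is almost surely finite.
\end{enumerate}
\end{result}

An integer $k$ is an \emph{admissible length} under $\pi$ if $\Prob_\pi[T=k]>0$. The set $\St_\pi$ of \emph{reachable} states consists of the endpoints of the paths of positive length that start at a terminal state. By homogeneity, the first state of such a path can be replaced by any other terminal state. No edge leaves $\St_\pi$, and the rollout lies in $\St_\pi$ from time~$1$ on. As in~\cite{huang}, uniqueness and ergodicity refer to the chain on $\St_\pi$. Appendix~A treats the remaining states.

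\begin{result}{Definition 2}
For $0<\epsilon<1$, the \textbf{$\epsilon$-perturbed model} $\M^+$ has one more state, $s_{null}$, with zero reward and zero initial probability. Under every action, the next-state distribution is $(1-\epsilon)\nu+\epsilon\,\delta_{s_{null}}$ at a terminal state and $\nu$ at $s_{null}$. All other transitions are those of $\M$.
\end{result}

Thus an episode of $\M^+$ is an episode of $\M$ into which, independently with probability $\epsilon$, one visit to $s_{null}$ has been inserted after $s_0$. In particular, $\M^+$ is an episodic learning process with the same terminal states. We mark its quantities with a superscript $+$.

\section{Episodic learning converges to a unique steady state}

Fix an episodic learning process and a policy $\pi$. We drop the subscript from $M_\pi$, $\Prob_\pi$ and $\E_\pi$. Our candidate for the steady state is the normalized number of visits in one episode:
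\begin{equation}\label{cycle}
\mu(s)=\sum_{t\ge1}\Prob[s_t=s,\ T\ge t],\qquad \rho_\pi=\mu/\E[T].
\end{equation}

\begin{result}{Lemma 1.1}
(Visit counts are stationary.) $\rho_\pi$ is a stationary distribution, and its support is $\St_\pi$.
\end{result}
\begin{proof}
The total mass of $\mu$ is $\sum_{t\ge1}\Prob[T\ge t]=\E[T]$, and the $t=1$ term of $\mu$ is $\nu$. Apply the Markov property at time $t$, and split the event $T\ge t$ into $T\ge t+1$ and $T=t$:
\begin{align*}
(\mu M)(s)&=\sum_{t\ge1}\Prob[s_{t+1}=s,\ T\ge t+1]+\sum_{t\ge1}\Prob[T=t]\,\nu(s)\\
&=\big(\mu(s)-\nu(s)\big)+\nu(s)=\mu(s).
\end{align*}
Clearly $\mu$ vanishes outside $\St_\pi$. It is positive on $\St_\pi$ by $\mu\ge\nu$ and \eqref{closed}.
\end{proof}

So every state of $\St_\pi$ can be visited in the first episode. As that episode ends almost surely, every state of $\St_\pi$ has a path to a terminal state.

\begin{result}{Theorem 1}
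$\rho_\pi$ is the unique stationary distribution on $\St_\pi$. More generally, it is the only stationary distribution supported on states that have a path to a terminal state.
\end{result}
\begin{proof}
Let $\sigma$ be such a distribution, and put $m=\max(\sigma-\rho_\pi,0)$. We have $mM\ge(\sigma-\rho_\pi)M=\sigma-\rho_\pi$ and $mM\ge0$, so $mM\ge m$. Both sides have the same finite mass, so $mM=m$. If $m\ne0$, then by \eqref{closed} its support contains a terminal state, and hence all of $\St_\pi$. This would give $\sigma(\St_\pi)>\rho_\pi(\St_\pi)=1$. Therefore $\sigma\le\rho_\pi$, and equality holds because both have mass~$1$.
\end{proof}

We turn to convergence. Fix a target state $x$ and let $f_t(s)=M^t(s,x)\in[0,1]$. By homogeneity, for $t\ge1$ the function $f_t$ has the same value at all terminal states, namely
\[
h_t=\rho_\pi^{(t)}(x).
\]

\begin{result}{Lemma 2.1}
(One-step prediction errors vanish.) For every edge $s\to s'$ with $s\in\St_\pi$, we have $f_{t+1}(s)-f_t(s')\to0$ as $t\to\infty$.
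\end{result}
\begin{proof}
For $s'\sim M(s,\cdot)$, the variable $f_t(s')$ has mean $f_{t+1}(s)$, so its variance is $\sum_{s'}M(s,s')f_t(s')^2-f_{t+1}(s)^2$. Averaging over $s\sim\rho_\pi$ and using stationarity gives
\begin{equation}\label{variance}
\sum_{s,s'}\rho_\pi(s)M(s,s')\big(f_{t+1}(s)-f_t(s')\big)^2=e_t-e_{t+1},
\qquad e_t=\sum_s\rho_\pi(s)f_t(s)^2 .
\end{equation}
Hence $e_t\in[0,1]$ is non-increasing, and $e_t-e_{t+1}\to0$. So each term on the left tends to $0$, and the weight $\rho_\pi(s)M(s,s')$ of the given edge is positive.
\end{proof}

\begin{result}{Lemma 2.2}
(Co-prime lengths give convergence.) Suppose the admissible lengths have gcd~$1$, for example because two of them are co-prime. Then $\rho_\pi^{(t)}(x)\to\rho_\pi(x)$ and $M^t(s,x)\to\rho_\pi(x)$ for all $x\in\St$ and $s\in\St_\pi$.
\end{result}
\begin{proof}
Take a path of length $k\ge1$ from a terminal state to a state $s$. Since $\St_\pi$ contains a terminal state, we may start the path there, so that it lies in $\St_\pi$. Adding up Lemma~2.1 along its $k$ edges, at times $t+k-1,\dots,t$, gives
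\begin{equation}\label{shift}
h_{t+k}-f_t(s)\to0 .
\end{equation}
If the path is a whole episode, this reads $h_{t+k}-h_t\to0$. The integers $k$ with $h_{t+k}-h_t\to0$ form a subgroup of $\mathbb{Z}$. It contains all admissible lengths, so it is $\mathbb{Z}$. Now \eqref{shift} says that $f_t(s)-h_t\to0$ for every $s\in\St_\pi$. By stationarity and dominated convergence,
\[
\rho_\pi(x)-h_t=\sum_{s\in\St_\pi}\rho_\pi(s)\big(f_t(s)-h_t\big)\to0 .
\]
Thus $h_t\to\rho_\pi(x)$, and $f_t(s)$ has the same limit.
\end{proof}

The convergence also holds in total variation, since $\sum_x\max(\rho_\pi(x)-\rho^{(t)}_\pi(x),0)\to0$ by dominated convergence. The gcd condition is necessary: if the gcd is $d>1$, then the rollout is at a terminal state only at multiples of $d$, while $\rho_\pi(\St_\perp)>0$.

\begin{result}{Theorem 2}
For every episodic learning process, every $0<\epsilon<1$ and every policy $\pi$, the $\epsilon$-perturbed model satisfies $\rho_\pi^{+(t)}\to\rho_\pi^+$, and the chain $M_\pi^+$ is ergodic.
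\end{result}
\begin{proof}
If $n$ is an admissible length in $\M$, then $n$ and $n+1$ are admissible in $\M^+$. So Lemma~2.2 applies to $\M^+$ and gives the limit.

It remains to check that any chain $M$ covered by Lemma~2.2 is ergodic. For $s,x\in\St_\pi$, the limit of $M^t(s,x)$ is positive, so $M^t(s,x)>0$ for all large $t$. This gives irreducibility and aperiodicity. Next, start the chain from $\rho_\pi$. For $0\le k\le t$, its last visit to $s$ up to time $t$ occurs at time $t-k$ with probability $\rho_\pi(s)\Prob[T_s>k\mid s_0=s]$. These events are disjoint. Summing over $k$ and letting $t\to\infty$ gives $\E[T_s\mid s_0=s]\le1/\rho_\pi(s)<\infty$.
\end{proof}

This completes the proof of the main theorem.

\section{Conceptual implications}

In~\cite{huang}, the equality of the steady state and the episode-wise visitation distribution is deduced from the Bellman equation after the steady state has been obtained. Here it is the construction~\eqref{cycle}, and Theorems~3 and~4 of~\cite{huang} follow by counting visits.

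Given a discounting function $\gamma:\St\to[0,1]$, let
\[
Q_\pi(s,a)=\E\Big[\sum_{t\ge1}R(s_t)\prod_{\tau=1}^{t-1}\gamma(s_\tau)\ \Big|\ s_0=s,\ a_0=a\Big]
\]
wherever this is defined. In the perturbed model, set $\gamma(s_{null})=1$.

\begin{result}{Theorem 3}
For $s\in\St$ and $a\in\Ac$, we have $\rho_\pi(s)=\rho_\pi^+(s)/\big(1-\rho^+_\pi(s_{null})\big)$ and $Q_\pi(s,a)=Q^+_\pi(s,a)$.
\end{result}
\begin{proof}[Proof idea]
Inserting $s_{null}$ changes neither the visit count of another state nor the return. See Appendix~B.1 for the calculation.
\end{proof}

\begin{result}{Theorem 4}
The episode-wise performance $J_{epi}=\E[\sum_{t=1}^TR(s_t)]$ and the steady-state performance $J_{avg}=\sum_s\rho_\pi(s)R(s)$ satisfy $J_{epi}=\E[T]\cdot J_{avg}$.
\end{result}
\begin{proof}[Proof idea]
Group the rewards of an episode by state. The calculation is in Appendix~B.2.
\end{proof}

\section{Discussions}

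The model, the perturbation and Theorems~1--4 are due to Huang~\cite{huang}. Our proof of Theorem~1 joins two classical devices. Formula~\eqref{cycle} is the cycle formula~\cite[Section~1.7]{norris}, applied to the whole terminal set, which is an atom in the sense of~\cite[Section~10.2]{mt}. The invariance of the positive part of an invariant signed measure is a standard fact about Markov operators~\cite[Section~3.1]{lm}. Together they make it unnecessary to estimate return times, or to prove that the cycle measure is minimal as in~\cite{norris,mt}. That uniqueness needs no recurrence assumption has also been stressed by Attali~\cite{attali}. The last-visit count in Theorem~2 is the usual argument for Kac's formula~\cite{kac}.

The main saving is in convergence. The simplest complete route known to us is the cycle formula followed by Doeblin's coupling~\cite[Section~1.8]{norris}; see~\cite{biswas} for a survey of proofs of the convergence theorem. That route first establishes irreducibility and turns co-prime episode lengths into an aperiodic state. It then uses the lemma that an additive semigroup of positive integers with gcd~$1$ contains all large integers, to make the product chain irreducible. Finally it shows that the product chain is recurrent, deduces that the two copies meet, and splices them at the meeting time. Lemmas~2.1 and~2.2 replace all of these steps. The semigroup lemma drops out because the property $h_{t+k}-h_t\to0$ is preserved under subtraction of shifts as well as addition.

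A second route decomposes $\rho_\pi^{(t)}$ at the last reset and applies the renewal theorem of Erd\H{o}s, Feller and Pollard~\cite{efp}. That theorem contains the difficulty. Its usual proofs extract subsequences~\cite[Chapter~XIII]{feller} or use Fourier analysis. Koga's proof~\cite{koga} reduces the problem to the vanishing of successive differences, as we do, and obtains this from the Riemann--Lebesgue lemma. Forr\'e~\cite{forre} recently gave a coupling-free proof on general state spaces, through an overlap bound, a renormalization and a truncation. Its hypothesis, that the iterates become asymptotically equivalent to the steady state, would still have to be derived here from the episode lengths.

Closest in spirit to Lemma~2.1 are the proofs of R\'enyi~\cite{renyi} and Kendall~\cite{kendall}, who derived the limit theorem from the monotonicity of an information functional. The variance identity~\eqref{variance} is itself standard, and squared increments play a similar role in martingale proofs of the Choquet--Deny theorem~\cite{sz}. What we contribute is the short way of finishing from this identity. All terminal states share one value of $f_t$, so the identity can be read along a single episode, and stationarity then identifies the limit with no compactness argument.

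Like the theorem it proves, our argument is asymptotic. It gives no bound on the mixing time, and we do not address the convergence speeds observed in~\cite{huang} or the application there to policy gradients.

\appendix

\section{Notes on unreachable states}

The proof in~\cite{huang} establishes uniqueness on $\St_\pi$ and extends $\rho_\pi$ by zeros. Some restriction of this kind is necessary. Adding an absorbing state that cannot be entered preserves Definition~1 and creates a second stationary distribution. However, only states that \emph{no} policy can reach cause this problem.

\begin{result}{Proposition 1}
If every non-terminal state is reachable under some policy, then for every $\pi$, $\rho_\pi$ is the only stationary distribution of $M_\pi$ on all of $\St$.
\end{result}
\begin{proof}
Let $C$ be the set of states with no path to $\St_\perp$ under $\pi$. By Theorem~1 it suffices to show that $C$ is empty. The set $C$ contains no terminal state, and no edge of $M_\pi$ leaves it. Suppose that some policy $\beta$ reaches $C$, and take a shortest path of $M_\beta$ from $\St_\perp$ to $C$. Its interior states lie outside $\St_\perp\cup C$, and by homogeneity it may start at $s_0$. The policy that equals $\pi$ on $C$ and $\beta$ elsewhere follows this path with positive probability and then stays in $C$ forever. This contradicts the finiteness condition.
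\end{proof}

\section{Complete proofs for Section 5}

\subsection{Theorem 3}
\begin{proof}
By the description of the perturbed episodes after Definition~2, we have $\mu^+=\mu$ on $\St$, $\mu^+(s_{null})=\epsilon$ and $\E[T^+]=\E[T]+\epsilon$. So \eqref{cycle} gives
\[
\rho_\pi^+(s)=\frac{\mu(s)}{\E[T]+\epsilon}\quad(s\in\St),
\qquad
1-\rho_\pi^+(s_{null})=\frac{\E[T]}{\E[T]+\epsilon},
\]
and the quotient is $\rho_\pi(s)$.

For the values, delete all visits to $s_{null}$ from a rollout of $\M^+$ that starts with $(s,a)$. What remains is distributed as a rollout of $\M$ that starts with $(s,a)$, because the state after a terminal state now has distribution $(1-\epsilon)\nu+\epsilon\nu=\nu$. In the series defining the return, the deletion removes only terms equal to $0$ and factors equal to $1$. The two returns are therefore equal.
\end{proof}

\subsection{Theorem 4}
\begin{proof}
Since $R$ is bounded and $\E[T]<\infty$, the following sums converge absolutely:
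\[
J_{epi}=\sum_{t\ge1}\sum_sR(s)\,\Prob[s_t=s,\ T\ge t]=\sum_s\mu(s)R(s)=\E[T]\cdot J_{avg}.\qedhere
\]
\end{proof}

\end{document}
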